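# Regret Minimization with Faint Memory Rules Out Cycles in Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In a zero-sum game, sublinear external regret makes the *time averages* of the strategies converge, while the strategies themselves may cycle forever. Liu, Ozdaglar, Yu and Zhang recently introduced `Repeated Policy Regret (RP-Regret)`, whose comparators react to the history of play with exponentially decaying memory. We ask whether players who minimize it can still cycle. We show that they cannot, provided that they change their strategies slowly. In every two-player zero-sum game with a unique equilibrium, sublinear `RP-Regret` and sublinear variation force the strategies to be near the equilibrium in almost all rounds. This holds for arbitrary algorithms, for every rate of memory decay, and however faint the comparator's memory is. The mean squared distance is at most a power of the average regret plus variation, and for mixed equilibria the optimal exponent tends to $1/2$ as memory becomes faint. We then identify the limits of the phenomenon. Among games whose unique equilibrium is fully mixed, it occurs exactly in those that are zero-sum up to rescaling. It also fails for the linearized surrogate `LRP-Regret`, already in Matching Pennies.

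## 1 Introduction

Regret minimization solves zero-sum games only on average. The iterates of standard no-regret algorithms can orbit the equilibrium or move away from it (Mertikopoulos et al., 2018; Bailey and Piliouras, 2018). The usual remedy is to change the *algorithm*, for instance by adding optimism (Daskalakis and Panageas, 2019; Wei et al., 2021).

Much less is known about whether a stronger *regret notion* can give convergence by itself. The closest result is due to Leme et al. (2024). They prove that no-swap-regret self-play is near equilibrium in almost all rounds in generic symmetric zero-sum games with symmetric initialization. They also show that this fails when either symmetry is dropped.

Liu et al. (2026) introduced `RP-Regret` to account for opponents who respond to the history. Their guarantees rest on two conditions: strategies forget the past at an exponential rate, and certain strategy sequences have sublinear variation. They show that low `RP-Regret` yields an equilibrium against deviations of bounded variation. This is a property of the whole sequence of strategies, and it leaves open what is played in a typical round. We therefore ask:

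> *If both players satisfy these two conditions and have sublinear* `RP-Regret`*, can their strategies cycle?*

Related work is discussed further in Appendix A.

**Our Contributions.** (i) In zero-sum games with a unique equilibrium, the answer is no, and convergence holds at a polynomial rate (Theorem 3.1). To our knowledge, this is the first convergence guarantee for asymmetric games and unrelated algorithms that uses only static regret and slow variation. (ii) We determine the optimal exponent in the limit of faint memory (Theorem 3.4). (iii) Among games with a unique and fully mixed equilibrium, we characterize those in which convergence is forced (Corollary 4.3). (iv) We show that `LRP-Regret` does not force convergence (Theorem 4.4).

**Challenges & Our Techniques.** A comparator with memory can notice that its opponent is temporarily biased. The difficulty is that the opponent has at least as much memory, and can use it to cancel the correlations that reveal the bias.

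Our starting point comes from ergodic theory. Averaged over time, slowly varying play resembles a mixture of ergodic processes. Low regret makes this mixture look like independent equilibrium play, and an ergodic process is not a nontrivial mixture of stationary ones. To obtain a rate, we use comparators that bet on the recurrence of a surprise seen at a fixed lag. Their gain is a squared bias plus a covariance, and we bound the covariance by a small multiple of the quantity being estimated, up to an exponentially small error. Two of our negative results come from carrying out the cancellation as far back as the memory condition allows.

**Motivating Example.** In Matching Pennies, actions are $a,b\in\{\pm1\}$ and player 1 loses $(1-ab)/2$. Suppose the players visit the four pure profiles in turn, staying at each for $\sqrt T$ rounds. External regret, swap regret and variation are all $O(\sqrt T)$, and no strategy is ever near the equilibrium.

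Now consider a comparator whose mean action is $\beta/2$ times the opponent's last action. It gains about $\beta/4$ per round, for any $\beta>0$. So this cycle has linear `RP-Regret`. Theorem 3.1 shows that no slow cycle escapes detection, however the players use their own memory.

## 2 Preliminaries

**Repeated Games.** Two players have finite action sets $\mathcal A_1,\mathcal A_2$ and losses $\mathcal L_1,\mathcal L_2:\mathcal A\to[0,1]$, where $\mathcal A=\mathcal A_1\times\mathcal A_2$. Losses are extended bilinearly. The game is *zero-sum* if $\mathcal L_2=1-\mathcal L_1$. The profile in round $t$ is $(a_t,b_t)$, and $H_t$ is the history before that round. We write $\mathcal H$ for the set of finite histories and $L(h)$ for the length of $h$.

**History and Strategy.** A strategy maps $\mathcal H$ to mixed actions, and $\|\pi-\pi'\|=\sup_h\|\pi(\cdot|h)-\pi'(\cdot|h)\|_1$. A *play* is a sequence $(\pi_t,\sigma_t)_{t\le T}$ of strategies of players 1 and 2. Its *variation* is
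$$V_T=\sum_{t=2}^T\big(\|\pi_t-\pi_{t-1}\|+\|\sigma_t-\sigma_{t-1}\|\big).$$
Sublinear variation is Condition 1 of Liu et al. (2026). Their Condition 3 is the following.

**Condition 2.1 (Exponential Decay Memory).** A strategy $\pi$ of either player belongs to $\mathcal X_\gamma$ if, for all actions $a$ and all $h,\tilde h,\bar h\in\mathcal H$,
$$\pi(a|(\tilde h,h))\ \ge\ (1-\gamma^{L(h)+1})\,\pi(a|(\bar h,h)).$$

Thus two histories with a common suffix of length $i$ give mixed actions within total variation distance $\gamma^{i+1}$. The class $\mathcal X_0$ consists of the history-independent strategies. Throughout, the players use strategies in $\mathcal X_\gamma$ for a fixed $\gamma\in(0,1)$.

**Regret.** Let $J_T^{(i)}$ be the expected total loss of player $i$. For $0\le\beta\le\gamma$, the `RP-Regret` of player 1 is
$$R_T^{(1)}(\beta,P)=J_T^{(1)}(\pi_{1:T},\sigma_{1:T})-\inf_{w_{1:T}}J_T^{(1)}(w_{1:T},\sigma_{1:T}),$$
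where $w_t\in\mathcal X_\beta$ and $\sum_t\|w_t-w_{t-1}\|\le P$. The case $P=0$ is that of a fixed comparator. `LRP-Regret` is the supremum, over the same comparators, of the sum over $s\le T$ of the decrease in $J_T^{(1)}$ obtained by using $w_s$ in round $s$ only. The definitions for player 2 are symmetric.

**Mixing Rate.** Put $q_i=1-(1-\gamma^{i+1})^2\le2\gamma^{i+1}$, and fix $\lambda\in(\gamma,1)$ such that
$$\varrho:=\sum_{n\ge0}\lambda^{-n-1}q_n\prod_{i<n}(1-q_i)<1.\tag{1}$$
Such a $\lambda$ exists, because the sum tends to $1-\prod_i(1-q_i)<1$ as $\lambda\uparrow1$. For $\gamma<1/4$ we take $\lambda=4\gamma$, which gives $\varrho\le2/3$. The letters $C,c$ denote positive constants that depend only on the game, $\beta$, $\gamma$ and $\lambda$.

**Distance to Equilibrium.** Let $(x^*,y^*)$ be a Nash equilibrium (NE) of the one-shot game, with supports $S_1,S_2$. Put $S=S_1\times S_2$, $z^*=x^*\otimes y^*$ and $p=\min_Sz^*$. Define
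$$D_T=\frac1T\sum_{t=1}^T\Big(\max_{h\in S^{t-1}}\|\pi_t(\cdot|h)-x^*\|_1^2+\max_{h\in S^{t-1}}\|\sigma_t(\cdot|h)-y^*\|_1^2\Big).$$
If $D_T\to0$, both strategies are near the NE in all but a vanishing fraction of rounds.

## 3 Convergence via `RP-Regret` Minimization

### 3.1 Theoretical Guarantees

**Theorem 3.1 (No Cycling).** *Suppose the game is zero-sum with a unique NE, and let $0<\beta\le\gamma<1$. Every play in $\mathcal X_\gamma$ satisfies*
$$D_T\le C\left(\frac{R_T^{(1)}(\beta,0)+R_T^{(2)}(\beta,0)+V_T+1}{T}\right)^{\alpha},\tag{2}$$
*where*
$$\alpha=\frac{\log\lambda}{\log\lambda+(1+\kappa)\log\beta}>0,\qquad\kappa=\frac{\log(2p^{-4})}{\log(1/\lambda)}.$$
*The bound also holds when the maxima in $D_T$ are replaced by expectations over the actual history $H_t$.*

The proof is in Appendix C. The NE is unique for almost every loss matrix. The theorem assumes nothing about how the play was produced, so it applies to each realization of a randomized algorithm.

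"Almost all rounds" cannot be improved to "all late rounds". Altering $o(T)$ rounds changes the regrets and the variation by only $o(T)$, by Lemma B.2.

Liu et al. (2026) show that, against an adversary, the comparator's variation and memory must both be restricted. Our first corollary removes both restrictions in zero-sum self-play.

**Corollary 3.2.** *If the NE in Theorem 3.1 is fully mixed, then each player's* `RP-Regret` *against all comparators, with perfect recall and unlimited variation, is at most $T\sqrt{2D_T}$.*

The second corollary shows that plain multiplicative weights (Hedge) meets the hypotheses once its experts have memory. Let $\nu=1+\log|\mathcal A|/\log(1/\gamma)$ and $B=\lceil T^{1/(\nu+3)}\rceil$. Each player runs Hedge on a minimal $(1/B)$-net of $\mathcal X_\gamma$ and samples one strategy for each block of $B$ rounds. The loss of an expert is its long-run average loss against the opponent's strategy in that block.

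**Corollary 3.3.** *In a zero-sum game with a unique NE, the sampled strategies satisfy $\mathbb E D_T\le CT^{-\alpha/(\nu+3)}$, where $\alpha$ is taken with $\beta=\gamma$.*

Both corollaries are proved in Appendix D.

### 3.2 The Optimal Exponent

Let $\alpha^*(\gamma)$ be the supremum of the exponents for which (2) holds with $\beta=\gamma$ and some constant $C$.

**Theorem 3.4.** *In a zero-sum game whose unique NE is not pure, $\alpha^*(\gamma)\le\log\gamma/(\log\gamma+\log\lambda)$. Consequently, as $\gamma\to0$,*
$$\alpha^*(\gamma)=\tfrac12+O\big(1/\log(1/\gamma)\big).$$

So under faint memory, average regret $\epsilon$ allows a typical distance of about $\epsilon^{1/4}$ from the NE, and no more. The proof is in Appendix E.

## 4 When Is Cycling Possible?

### 4.1 Necessity of the Assumptions

**Proposition 4.1.** *None of the following assumptions can be dropped from Theorem 3.1.*

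1. **Comparator memory.** *In Matching Pennies, for any budget $P_T=o(T)$, there are pure plays with $V_T=o(T)$ and $R_T^{(i)}(0,P_T)\le o(T)$ for both players.*
2. **Slow variation.** *In Matching Pennies, there are pure plays with $R_T^{(i)}(\gamma,0)\le o(T)$ for both players.*
3. **Uniqueness.** *In some zero-sum game, there are plays with $V_T=o(T)$ and $R_T^{(i)}(\gamma,0)\le o(T)$ for both players that are far from every NE in a constant fraction of rounds.*

The first item shows that no sublinear variation budget can substitute for memory. The proof is in Appendix D.

### 4.2 General-Sum Games

**Theorem 4.2.** *Let $(x^*,y^*)$ be an NE with $|S_1|,|S_2|\ge2$. Suppose that no nonzero $\omega\in\mathbb R^2_{\ge0}$ makes $\omega_1\mathcal L_1+\omega_2\mathcal L_2$ constant on $S$. Then, for every $\gamma\in(0,1)$ and every $P_T=o(T)$, there are plays in $\mathcal X_\gamma$ with $V_T=o(T)$ such that, for large $T$,*
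$$D_T\ge c\qquad\text{and}\qquad R_T^{(i)}(\gamma,P_T)\le-cT\quad(i=1,2).$$

The proof is in Appendix E. Together with Theorem 3.1, it gives a characterization that does not depend on $\gamma$.

**Corollary 4.3.** *Suppose each player has at least two actions, and the game has a unique NE, which is fully mixed. For every $\gamma\in(0,1)$, the following are equivalent.*

1. *Plays with $V_T=o(T)$ and $R_T^{(1)}(\gamma,0),R_T^{(2)}(\gamma,0)\le o(T)$ always have $D_T\to0$.*
2. *The function $\omega_1\mathcal L_1+\omega_2\mathcal L_2$ is constant for some $\omega_1,\omega_2>0$.*

*Proof.* Under the second statement, a positive affine change of $\mathcal L_2$ makes the game zero-sum, and Theorem 3.1 applies. Suppose the second statement fails. Neither loss is constant, since otherwise there would be a pure NE. So Theorem 4.2 applies. ∎

Being *strategically equivalent* to a zero-sum game is therefore not enough. Adding a function of the opponent's action to a player's loss leaves external regret unchanged, but it can bring the cycles back under `RP-Regret`.

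### 4.3 The Linearized Surrogate

**Theorem 4.4.** *Consider Matching Pennies with $\gamma$ sufficiently small, and let $P_T=o(T)$. There are plays in $\mathcal X_\gamma$ with $V_T=o(T)$ and $D_T\ge\gamma^2/16$ in which, for large $T$, both players have* `LRP-Regret` *at most $-cT$ against comparators in $\mathcal X_\gamma$ with budget $P_T$.*

The proof is in Appendix F. The theorem concerns the regret notion. It does not decide whether the projected gradient algorithm of Liu et al. (2026) converges.

## 5 Conclusion

In generic zero-sum games, an arbitrarily faint memory in the comparator turns convergence on average into convergence in almost every round, for all slowly varying learners. With a unique and fully mixed equilibrium, the effect is specific to zero-sum games, and it is lost when the regret is linearized. Two questions remain open. One is the exact value of $\alpha^*(\gamma)$ for fixed $\gamma$. The other is whether the conclusion holds when the players and the comparator all have the same finite memory length.

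---

## A Detailed Related Work

**Convergence from Regret Guarantees.** The theorem of Leme et al. (2024) needs symmetry of both the game and the initialization. Theorem 3.1 needs neither and allows history-dependent strategies, but it assumes slow variation. Our motivating example shows that swap regret together with slow variation is not enough. Deterministic calibration also gives approximate NE in most rounds, even in general-sum games, when all players respond to one shared forecast (Kakade and Foster, 2008; Foster and Hart, 2018).

**Learning with Memory.** Fujimoto et al. (2023) find that replicator dynamics diverge in zero-sum games when the players have equal memory lengths. Fujimoto et al. (2025) study replicator dynamics between a reactive player and a memoryless one, and prove convergence in Matching Pennies. Their Lyapunov functions grow at a rate equal to the squared bias of the memoryless player. This is the closest precedent for the squared term in Lemma C.2. Our argument does not refer to any dynamics, and both players may have infinite memory.

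**History-Dependent Comparators.** Regret notions that condition on past play go back to Fudenberg and Levine (1999), who were partly motivated by detecting cycles, and to Lehrer (2003). Foster et al. (2023) use a deviator with perfect recall to identify the component of a sparse correlated equilibrium. Our comparators have too little memory to identify a component.

**Techniques.** Lemma B.1 uses the coupling of Bressaud et al. (1999). The blocking in Corollary 3.3 follows Arora et al. (2012).

## B Auxiliary Lemmas

All strategies in this section lie in $\mathcal X_\gamma$.

**Lemma B.1 (Coupling).** *Run the same play from two initial histories with a common suffix of length $i\ge0$. There is a step-by-step coupling in which, for every $n\ge1$, the runs differ at some step $\ge n$ with probability at most $C\lambda^{n+i}$.*

*Proof.* Couple each player's two actions maximally, independently across players. When the current histories share a suffix of length at least $j$, the next profiles differ with probability at most $q_j$.

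Keep a counter that starts at $i$. When it equals $j$, declare a *failure* with probability exactly $q_j$, in such a way that every disagreement is a failure. The counter resets to $0$ after a failure and increases by one otherwise. It never exceeds the length of the common suffix, so this is well defined.

Let $\tau$ be the step of the last failure, with $\tau=0$ if there is none. After a failure, the next one comes $n+1$ steps later with probability $q_n\prod_{j<n}(1-q_j)$. By (1),
$$\mathbb E[\lambda^{-\tau};\tau\ge1]\le\sum_{n\ge0}q_{i+n}\lambda^{-n-1}\sum_{k\ge0}\varrho^k\le C\gamma^i.$$
Markov's inequality finishes the proof. ∎

In particular, under a fixed profile $(\pi,\sigma)$, the expected loss of player $i$ at step $n$ is within $C\lambda^n$ of a limit $\rho_i(\pi,\sigma)$, from any initial history. This follows because step $n+n'$ of a run is step $n$ of a run from a random initial history.

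**Lemma B.2 (Perturbation).** *Run two plays from arbitrary initial histories, and put $\Delta_s=\|\pi_s-\pi'_s\|+\|\sigma_s-\sigma'_s\|$. If $F_t\in[-1,1]$ is a function of steps $t-j,\dots,t$, then*
$$\sum_{t=j+1}^T|\mathbb EF_t-\mathbb E'F_t|\le C(j+1)\Big(1+\sum_{s\le T}\Delta_s\Big).$$
*The term $1$ in the last factor can be omitted when the initial histories coincide.*

*Proof.* Change the initial history first, and then the strategies one step at a time. By Lemma B.1, the first change moves $\mathbb EF_t$ by at most $C\lambda^{t-j}$. The change at step $s$ creates a disagreement with probability at most $\Delta_s$. It therefore moves $\mathbb EF_t$ by at most $C\Delta_s\lambda^{\max\{t-j-s,0\}}$ for $t\ge s$, and not at all for $t<s$. Sum over $t$ and $s$. ∎

Given profiles $(\pi^k,\sigma^k)_{k=1}^n$ and a budget $P\le T$, their *cycle* is the play that uses them in rotation, each for $B=\lceil\sqrt{T/(1+P)}\rceil$ rounds. Define
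$$r_1=\sup_{w\in\mathcal X_\beta}\frac1n\sum_{k=1}^n\big[\rho_1(\pi^k,\sigma^k)-\rho_1(w,\sigma^k)\big],$$
and define $r_2$ symmetrically.

**Lemma B.3 (Cycles).** *The cycle has $V_T\le C\sqrt{T(1+P)}$ and $R_T^{(i)}(\beta,P)\le r_iT+Cn\sqrt{T(1+P)}$.*

*Proof.* There are at most $T/B$ switches. Freeze the comparator at its first strategy in each period of $nB$ rounds. By Lemma B.2, this changes its loss by at most $CnBP$. The loss in each block is then within $C$ of $B$ times the corresponding long-run loss. The last, incomplete period contributes at most $CnB$. ∎

**Lemma B.4 (Nets).** *For $\eta\le1$, the class $\mathcal X_\gamma$ contains an $\eta$-net $\mathcal N$ with $\log|\mathcal N|\le C\eta^{-\nu}$.*

*Proof.* A strategy is determined to within $2\gamma^{k+1}$ by its values on histories of length at most $k$. Take $k=\log(1/\eta)/\log(1/\gamma)+O(1)$. Partition these $O(|\mathcal A|^k)$ coordinates into cells of width $c\eta$, and choose one strategy from each nonempty cell. ∎

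## C Proof of Theorem 3.1

Write $\mathcal L=\mathcal L_1$ and $J=J_T^{(1)}$, and let $v$ be the value of the game. Let $\epsilon$ be the fraction in (2). We may assume $\epsilon\le1$. The sum of the two regrets equals
$$\Big[vT-\inf_{w\in\mathcal X_\beta}J(w,\sigma_{1:T})\Big]+\Big[\sup_{w'\in\mathcal X_\beta}J(\pi_{1:T},w')-vT\Big].$$
Both brackets are nonnegative, as the choices $w=x^*$ and $w'=y^*$ show. Hence
$$J(w,\sigma_{1:T})\ge(v-\epsilon)T\quad\text{for all }w\in\mathcal X_\beta,\qquad\quad 1+\sum_t\|\sigma_t-\sigma_{t-1}\|\le\epsilon T.\tag{3}$$
Put $d_t=\max_{h\in S^{t-1}}\|\sigma_t(\cdot|h)-y^*\|_1$ and $D=\frac1T\sum_td_t^2$. We show that (3) implies $D\le C\epsilon^\alpha$. The argument for player 1 is symmetric.

### C.1 Reduction to the Support

In a zero-sum game, an action used by no optimal strategy is strictly suboptimal against some optimal strategy of the opponent (Bohnenblust et al., 1950). By uniqueness, $\mathcal L(x^*,b)<v$ for $b\notin S_2$ and $\mathcal L(a,y^*)>v$ for $a\notin S_1$. Equality holds on the supports.

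Let $o_t=\sup_h\sigma_t(\mathcal A_2\setminus S_2|h)$. By Condition 2.1 with an empty suffix, the mass outside $S_2$ is at least $(1-\gamma)o_t$ after every history. Taking $w=x^*$ in (3) gives
$$\sum_to_t\le C\epsilon T.\tag{4}$$
Move this mass to a fixed action in $S_2$. This preserves Condition 2.1, does not increase the variation, and changes $\sigma_t$ by at most $2o_t$. By Lemma B.2, (3) still holds with $C\epsilon$ in place of $\epsilon$. The original $D$ is at most twice the new one plus $C\epsilon$. So we may assume that every $\sigma_t$ is supported on $S_2$.

For $b\in S_2$, let $\psi_b=\mathbf 1\{\cdot=b\}-y^*(b)$. We claim that some $\xi_b:S_1\to\mathbb R$ satisfies
$$\mathbb E_{x^*}\xi_b=0,\qquad\sum_{a\in S_1}x^*(a)\xi_b(a)\mathcal L(a,\cdot)=\psi_b\ \text{ on }S_2.\tag{5}$$
The map $\xi\mapsto\sum_ax^*(a)\xi(a)\mathcal L(a,\cdot)$ sends functions of $x^*$-mean zero to functions of $y^*$-mean zero. Suppose it is not onto. Then some vector $\chi\in\mathbb R^{S_2}$, not proportional to $y^*$, is orthogonal to its range. After subtracting a multiple of $y^*$, we have $\chi\neq0$ and $\sum_b\chi(b)=0$.

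Orthogonality means that $\mathcal L(a,\chi)$ is constant over $a\in S_1$, and this constant is $\mathcal L(x^*,\chi)=0$. Since the inequalities outside $S_1$ are strict, $y^*+\delta\chi$ is optimal for small $\delta$. This contradicts uniqueness and proves (5).

In §C.2–C.4, $\mathbb E$ refers to the play $(x^*,\sigma_t)_{t\le T}$.

### C.2 Comparators as Statistical Tests

**Lemma C.1.** *Let $m\ge1$. Suppose $f:\mathcal H\to[-1,1]$ depends only on the last $m$ profiles and vanishes on shorter histories. For every $b\in S_2$,*
$$\Big|\frac1T\sum_t\mathbb E[f(H_t)\psi_b(b_t)]\Big|\le C(\epsilon\beta^{-m}+m\beta^m).$$

*Proof.* Put $\delta=\beta^m/(2\max\{1,\|\xi_b\|_\infty\})$ and $w^\pm(a|h)=x^*(a)\big(1\mp\delta f(h)\xi_b(a)\big)$. Each $w^\pm$ agrees on histories with a common suffix of length $m$. On any two histories, its probabilities have ratio at least $1-\beta^m$. So $w^\pm\in\mathcal X_\beta$.

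By (5),
$$J(w^\pm,\sigma_{1:T})=vT\mp\delta\sum_t\mathbb E_{w^\pm}[f(H_t)\psi_b(b_t)].$$
Hence (3) gives $\pm\sum_t\mathbb E_{w^\pm}[f(H_t)\psi_b(b_t)]\le C\epsilon T/\delta$. By Lemma B.2, replacing $\mathbb E_{w^\pm}$ with $\mathbb E$ changes the sum by at most $Cm\delta T$. ∎

### C.3 From Tests to Squared Biases

For a word $u\in S^j$, let $I_u(h)$ indicate that $h$ ends with $u$. Define
$$\phi_\emptyset=1,\qquad\phi_u=I_u-z^*(u_1)I_{u_{2:j}}\quad(j\ge1).$$
Thus $\phi_u$ is centered in its oldest coordinate. For $t>j$, put $Z_t=\phi_u(H_t)\psi_b(b_t)\in[-1,1]$ and $\mu_t^{u,b}=\mathbb EZ_t$.

**Lemma C.2.** *Let $k,g\ge1$ and $m=2k+g$. For every word $u$ of length $j\le k$ and every $b\in S_2$,*
$$\frac1T\sum_{t>j}(\mu_t^{u,b})^2\le Cm^2\big(\epsilon\beta^{-m}+\lambda^m+\lambda^gD\big).$$

*Proof.* Drop the superscripts and put $\ell=m-j$. The rounds $t\le m$ contribute at most $m/T\le m\epsilon$. For $t>m$ and $s=t-\ell$,
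$$\mu_t^2\le\mathbb E[Z_sZ_t]+|\mu_t-\mu_s|+|\mathrm{Cov}(Z_s,Z_t)|.\tag{6}$$
We sum each term over $t$ and divide by $T$.

*First term.* The product $Z_s\phi_u(H_t)$ is a fixed function of the last $m$ profiles of $H_t$. Lemma C.1 bounds the result by $C(\epsilon\beta^{-m}+m\beta^m)$.

*Second term.* Conditionally on round 1, the later rounds form a run of $(x^*,\sigma_{t+1})_t$ from an initial history of length one. Lemma B.2 and (3) give $\sum_{t>j}|\mu_{t+1}-\mu_t|\le C(j+1)\epsilon T$. So this term contributes at most $Cm^2\epsilon$.

*Third term.* For $h\in S^s$, let $G(h)$ be the expectation of $Z_t$ when the play continues from $h$. Equivalently, it is the expectation of $\phi_u(H_t)e_t(H_t)$, where $e_t=\sigma_t(b|\cdot)-y^*(b)$ and $|e_t(H_t)|\le d_t$.

Apply Lemma B.1 to two histories $h,h'\in S^s$ with a common suffix of length $i$. The two values of $\phi_u(H_t)$ differ with probability at most $C\lambda^{\ell-j+i}$. The expected absolute difference between the two values of $e_t(H_t)$ is at most the probability of a disagreement in round $t$, which is at most $C\lambda^{\ell+i}$. Therefore
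$$|G(h)-G(h')|\le K\lambda^i,\qquad K=C\lambda^{m-2j}(\lambda^j+d_t).$$
Using this with $i=0$ and $i=j$, we can write $G-\mathbb EG=G'+G''$. Here $G'$ depends only on the last $j$ profiles, $|G'|\le K$, and $|G''|\le K\lambda^j$.

The product $Z_sG'$ depends only on rounds $s-j,\dots,s$, and it has mean zero when these rounds are independent with law $z^*$. For $j\ge1$, this is seen by averaging over round $s-j$, on which $G'$ does not depend. For $j=0$, the function $G'$ is constant and $\psi_b$ is centered.

The true law of these rounds is within total variation distance $\sum_{r=s-j}^sd_r$ of the independent law. Since $\mathrm{Cov}(Z_s,Z_t)=\mathbb E[Z_s(G'+G'')]$, we obtain
$$|\mathrm{Cov}(Z_s,Z_t)|\le C\lambda^{m-2j}(\lambda^j+d_t)\Big(\lambda^j+\sum_{r=s-j}^sd_r\Big).$$
By Cauchy–Schwarz, this term contributes at most
$$C\lambda^{m-2j}\big(\lambda^{2j}+(j+1)^2D\big)\le C(\lambda^m+m^2\lambda^gD).$$
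Adding the three bounds and using $\beta\le\lambda$ proves the lemma. ∎

### C.4 Recovering the Strategy

For $r>k$, let $N_r=\sum_{u,b}|\mu_r^{u,b}|$, where the sum is over $b\in S_2$ and all words of length at most $k$. Since $|S|\le1/p$, it has at most $Ckp^{-k}$ terms.

Write $z^*(u)=\prod_iz^*(u_i)$. Telescoping gives $I_u=\sum_{i=0}^jz^*(u_{1:i})\phi_{u_{i+1:j}}$. Hence, for $L(u)\le k$,
$$\big|\mathbb E[I_u(H_r)\psi_b(b_r)]\big|\le N_r.\tag{7}$$
We also have
$$\mathbb EI_{(u,(a,b))}(H_{r+1})=z^*(a,b)\,\mathbb EI_u(H_r)+x^*(a)\,\mathbb E[I_u(H_r)\psi_b(b_r)].$$
By induction on the length, $|\mathbb EI_u(H_t)-z^*(u)|\le\sum_{r=t-k}^{t-1}N_r$ for $u\in S^k$ and $t>2k$.

Fix $t>2k$ and $h\in S^{t-1}$, and let $u$ consist of the last $k$ profiles of $h$. Put
$$e=\max\{|\sigma_t(b|h)-y^*(b)|-\gamma^{k+1},0\}\le1.$$
If $e>0$, then on all histories ending with $u$, the function $\sigma_t(b|\cdot)-y^*(b)$ has one sign and magnitude at least $e$. So (7) gives $e\,\mathbb EI_u(H_t)\le N_t$, and therefore $e\,z^*(u)\le\sum_{r=t-k}^tN_r$. Since $z^*(u)\ge p^k$,
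$$d_t\le C\Big(\gamma^k+p^{-k}\sum_{r=t-k}^tN_r\Big).$$
Square this, average over $t$, and apply Cauchy–Schwarz and Lemma C.2. The first $2k$ rounds contribute at most $Ck\epsilon$. We get
$$D\le C\gamma^{2k}+Ck^4m^2p^{-4k}\big(\epsilon\beta^{-m}+\lambda^m+\lambda^gD\big).\tag{8}$$

Now take $g=\lceil\kappa k\rceil$, so that $m\le Ck$. By the definition of $\kappa$, we have $p^{-4k}=2^{-k}\lambda^{-\kappa k}$. The coefficient of $D$ on the right of (8) is then at most $Ck^62^{-k}$. This is at most $1/2$ once $k$ exceeds a constant $k_0$. For such $k$, using $\beta\le\lambda$,
$$D\le C\big(\lambda^{2k}+\epsilon\beta^{-2(1+\kappa)k}\big).$$
Choose the largest $k$ with $(\lambda\beta^{1+\kappa})^{2k}\ge\epsilon$. This gives $D\le C\epsilon^\alpha$. If that $k$ is at most $k_0$, then $\epsilon\ge c$, and the bound follows from $D\le4$. This proves (2).

### C.5 The Actual History

Return to the original play $(\pi_t,\sigma_t)_{t\le T}$. By (4) and its analogue for player 1, the expected number of rounds outside $S$ is at most $C\epsilon T$. If the last such round before $t$ is $t-i$, then $H_t$ shares a suffix of length $i-1$ with a history in $S^{t-1}$. The mixed actions at these two histories differ by at most $2\gamma^i$ in $\ell_1$. Summing over $i$ and $t$ bounds the expected version of $D_T$ by $2D_T+C\epsilon$. ∎

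## D Proofs of Corollaries 3.2 and 3.3 and Proposition 4.1

*Proof of Corollary 3.2.* Here $S=\mathcal A$. Let $d'_t$ be the analogue of $d_t$ for player 1. After every history of length $t-1$, any action has expected loss at least $v-d_t$ against $\sigma_t$, and $\pi_t$ has expected loss at most $v+d'_t$. So the regret is at most $\sum_t(d_t+d'_t)\le T\sqrt{2D_T}$. Player 2 is symmetric. ∎

*Proof of Corollary 3.3.* With losses in $[0,1]$ and a tuned learning rate, the mixed loss of Hedge over $n$ steps exceeds that of the best expert by at most $\sqrt{(n/2)\log|\mathcal N|}$, on every loss sequence (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). The two samples in a block are conditionally independent, so the sampled and mixed losses have equal expectations. By Lemmas B.1, B.2 and B.4,
$$\mathbb ER_T^{(i)}(\gamma,0)\le C\big(T/B+B+\sqrt{TB^{\nu+1}}\big)\le CT/B.$$
Also $V_T\le4T/B$. Apply Theorem 3.1 and Jensen's inequality. ∎

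*Proof of Proposition 4.1.*

1. The cycle of the four pure profiles has $r_1=r_2=0$ when $\beta=0$. Apply Lemma B.3.

2. Draw the $T$ pure profiles independently and uniformly. For a fixed comparator $w$, its expected action in round $t$ is a function of $b_{1:t-1}$. So $J_T^{(1)}(w,b_{1:T})-T/2$ is a sum of bounded martingale differences. Azuma's inequality, a union bound over an $\eta$-net, and Lemma B.2 bound both regrets by $C(\eta T+\sqrt{T\eta^{-\nu}})$ with positive probability. Take $\eta=T^{-1/(\nu+2)}$.

3. Let $\mathcal L_1$ have rows $(\frac12,\frac12)$ and $(0,1)$. The optimal strategies of player 2 put probability at least $1/2$ on the second column. Consider a cycle of $n$ pure profiles in which player 1 always uses the first row, and player 2 uses the first column exactly once. Then $r_2=0$. For any comparator of player 1, the probability of the second row lies in an interval $[(1-\gamma)q,q]$. Its gain per round is therefore at most $\frac q{2n}\big(1-(n-1)(1-\gamma)\big)$, which is nonpositive for large $n$. Apply Lemma B.3. ∎

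## E Proofs of Theorems 3.4 and 4.2

### E.1 Hiding a Bias

Let $(x^*,y^*)$ be an NE of any two-player game, with losses $v_1,v_2$. A *signal* of player 2 is a function $\zeta(h,b)=\chi(h)\eta(b)$, where $|\chi|,|\eta|\le1$, $\mathbb E_{y^*}\eta=0$, and $\chi$ depends only on the last profile. Signals of player 1 are defined symmetrically.

Write $\zeta_t=\zeta(H_t,b_t)$ and $W(H_t)=\sum_{s=\max\{1,t-m\}}^{t-1}\zeta_s$. For $m\ge1$ and $\theta=\sqrt{c_0\gamma^m}$, define
$$\sigma^\pm(b|h)=y^*(b)\Big[1+\zeta(h,b)\big(\pm\theta-\theta^2W(h)\big)\Big].\tag{9}$$
The term $\pm\theta$ is a bias. The term $\theta^2W$ cancels, to second order and up to lag $m$, the correlations created by a bias of unknown sign.

**Lemma E.1.** *If $c_0=c_0(\gamma)$ is small enough, then $m\theta\le1/2$ and $\sigma^\pm\in\mathcal X_\gamma$. Moreover, every $w\in\mathcal X_\gamma$ satisfies*
$$\tfrac12\big[\rho_1(w,\sigma^+)+\rho_1(w,\sigma^-)\big]\ge v_1-C\theta^2\lambda^m.$$

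*Proof.* For small $c_0$, we have $m\theta\le1/2$ and $8\theta\le\gamma$ for all $m\ge1$. The bracket in (9) is then at least $1/2$.

Consider two histories with a common suffix of length $i$. Their brackets differ by at most $4\theta$ if $i=0$, by at most $2\theta^2(m-i+1)$ if $1\le i\le m$, and not at all if $i>m$. Since $n\gamma^n$ is bounded in $n$, each difference is at most $\gamma^{i+1}/2$ for small $c_0$. Thus $\sigma^\pm\in\mathcal X_\gamma$.

Let $n$ be the least integer with $\lambda^n\le\theta^4$, so that $m<n\le Cm$. Long-run losses are within $C\theta^4$ of expected losses in round $n$. Relative to $(w,y^*)$, the first $n$ rounds under $(w,\sigma^\pm)$ have density
$$\prod_{t\le n}\big(1\pm\theta\zeta_t-\theta^2\zeta_tW(H_t)\big).$$
As a polynomial in $\theta$, this is dominated coefficientwise by $\exp(n\theta+n^2\theta^2)$. Averaging over the sign removes the odd powers and leaves
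$$1+\theta^2\sum_{s,t\le n:\ t-s>m}\zeta_s\zeta_t+O(n^4\theta^4).\tag{10}$$
Since $\gamma<\lambda$, the error is at most $Cm^4\gamma^m\theta^2\le C\theta^2\lambda^m$.

Put $\bar{\mathcal L}(a,b)=\mathcal L_1(a,b)-\mathcal L_1(a,y^*)$, which is at most $\mathcal L_1(a,b)-v_1$. Integrate $\bar{\mathcal L}(a_n,b_n)$ against (10). Under $(w,y^*)$ it has conditional mean zero given $H_n$, so only the terms with $t=n$ remain.

Each $\zeta_s$ has mean zero. By Lemma B.1, the conditional expectation of $\zeta_n\bar{\mathcal L}(a_n,b_n)$ given the first $s$ rounds varies by at most $C\lambda^{n-s}$. The remaining terms therefore have total magnitude at most $C\theta^2\sum_{s<n-m}\lambda^{n-s}\le C\theta^2\lambda^m$. ∎

When $\chi\equiv1$, we also have
$$\|\sigma^\pm(\cdot|h)-y^*\|_1\ge\tfrac\theta2\,\mathbb E_{y^*}|\eta|\quad\text{for every }h.\tag{11}$$

### E.2 Proof of Theorem 3.4

By symmetry, assume $|S_2|\ge2$. Take $\chi\equiv1$ and an $\eta$ that is not identically zero on $S_2$. Consider the cycle of $(x^*,\sigma^+)$ and $(x^*,\sigma^-)$.

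Player 1 has long-run loss $v$ in both profiles. So $r_2=0$, and Lemma E.1 gives $r_1\le C(\gamma\lambda)^m$. By (11), $D_T\ge c\gamma^m$.

Suppose (2) holds with an exponent $\alpha'>0$. Letting $T\to\infty$ and using Lemma B.3 gives $\gamma^m\le C'(\gamma\lambda)^{m\alpha'}$ for all $m$, with $C'$ independent of $m$. Hence $\alpha'\le\log\gamma/\log(\gamma\lambda)$. With $\lambda=4\gamma$, both this bound and the exponent in Theorem 3.1 are $\frac12+O(1/\log(1/\gamma))$. ∎

### E.3 Proof of Theorem 4.2

The players will correlate their biases so as to help each other, while each hides its own bias from the other's comparators.

A *design* is a pair of signals $\zeta^{(1)},\zeta^{(2)}$. Through (9), it gives two profiles $(\pi^+,\sigma^+)$ and $(\pi^-,\sigma^-)$. Let $\mathbb E^*$ refer to independent rounds with law $z^*$, and take $n$ as in Lemma E.1. Expanding as in (10), the average density of the two profiles is
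$$1+\theta^2\sum_{j=1,2}\ \sum_{t-s>m}\zeta^{(j)}_s\zeta^{(j)}_t+\theta^2\sum_{s,t}\zeta^{(1)}_s\zeta^{(2)}_t+O(\theta^2\lambda^m).$$
Integrate $\mathcal L_i(a_n,b_n)-v_i$ against this density. In the first sum, the terms with $t<n$ vanish. Those with $t=n$ vanish too, because $\zeta^{(j)}_s$ is centered and independent of rounds $n-1$ and $n$. Hence
$$\tfrac12\sum_\pm\rho_i(\pi^\pm,\sigma^\pm)=v_i+\theta^2\Gamma_i+O(\theta^2\lambda^m),\tag{12}$$
where $\Gamma_i=\sum_{s,t\le n}\mathbb E^*\big[\zeta^{(1)}_s\zeta^{(2)}_t(\mathcal L_i(a_n,b_n)-v_i)\big]$.

Let $\xi,\eta$ be bounded by $1$, centered under $x^*,y^*$, and not identically zero on the supports. We use three types of design, with $\xi(a_0)=\eta(b_0)=0$. By independence, only one pair $(s,t)$ contributes in each.

| $\zeta_t^{(1)}$ | $\zeta_t^{(2)}$ | $(s,t)$ | $\Gamma_i$ |
|---|---|---|---|
| $\xi(a_t)$ | $\eta(b_t)$ | $(n,n)$ | $\mathbb E^*[\xi\eta\mathcal L_i]$ |
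| $\xi(a_t)$ | $\xi(a_{t-1})\eta(b_t)$ | $(n-1,n)$ | $\mathbb E^*[\xi^2]\,\mathbb E^*[\eta\mathcal L_i]$ |
| $\eta(b_{t-1})\xi(a_t)$ | $\eta(b_t)$ | $(n,n-1)$ | $\mathbb E^*[\eta^2]\,\mathbb E^*[\xi\mathcal L_i]$ |

The resulting set of vectors $\Gamma\in\mathbb R^2$ does not depend on $m$ and is closed under negation. The functions $\xi\eta$, $\eta$ and $\xi$ span all centered functions on $S$. So any $\omega$ orthogonal to all the vectors $\Gamma$ makes $\omega_1\mathcal L_1+\omega_2\mathcal L_2$ constant on $S$.

By assumption, no nonzero $\omega\ge0$ has this property. The separating hyperplane theorem then shows that the span of the vectors $\Gamma$ meets the open negative quadrant. Using closure under negation and rational approximation, we obtain a finite list of designs, possibly with repetitions, whose average $\bar\Gamma$ has both coordinates negative.

Take the cycle of all their profiles. By (12) and Lemma E.1, applied to both players,
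$$r_i\le\theta^2(\bar\Gamma_i+C\lambda^m)<0\qquad(i=1,2)$$
for a sufficiently large fixed $m$. Lemma B.3 gives the claims on regret and variation. In every design some player has $\chi\equiv1$, so (11) gives $D_T\ge c$. ∎

## F Proof of Theorem 4.4

We use the payoff $ab$ for player 1 and $-ab$ for player 2, which doubles the regrets. We describe a strategy by its conditional mean action. Constants in terms of the form $O(\gamma^j)$ are absolute.

**The Profiles.** When the last profile is $(a,b)$, let the mean actions be
$$\bar a=\theta_0+\theta_1b,\qquad\bar b=\theta_2ab,\qquad\text{where }|\theta_0|=\gamma^{3/2},\quad|\theta_1|=|\theta_2|=\gamma/4.$$
On the empty history, take $a=b=1$. These strategies lie in $\mathcal X_\gamma$ for small $\gamma$. Since $|\bar b|=\gamma/4$, player 2 is always at distance $\gamma/4$ from the NE.

We use the four sign patterns with $\theta_0\theta_1\theta_2=\Lambda:=\gamma^{7/2}/16$. Over these patterns, each $\theta_i$ averages to zero, and so does each $\theta_i\theta_j$ with $i\ne j$.

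**One-Round Deviations.** Fix a pattern, and let $\mathcal P$ be the transition operator of the resulting chain on $\{\pm1\}^2$. Then
$$\mathcal Pa=\theta_0+\theta_1b,\qquad\mathcal Pb=\theta_2ab,\qquad\mathcal P(ab)=\theta_0\theta_2ab+\theta_1\theta_2a.$$
Put $K=(1-\theta_0\theta_2-\theta_1^2\theta_2^2)^{-1}=1+O(\gamma^{5/2})$ and $U=K(ab+\theta_1\theta_2a+\theta_1^2\theta_2b)$. Direct substitution gives $U-\mathcal PU=ab-K\Lambda$. So $U$ is the relative value function, and in the stationary chain
$$\mathbb E[ab]=K\Lambda,\qquad\mathbb Eb=O(\gamma^4),\qquad\mathbb Ea=\theta_0+O(\gamma^4).$$
Using a mean action $w$ in a single round changes player 1's total payoff by $(w-\bar a)Q_1$. For player 2 the change is $(\bar b-w)Q_2$. Here
$$Q_1=K(\bar b+\theta_1\theta_2),\qquad Q_2=K(\bar a+\theta_1^2\theta_2),$$
and both are $O(\gamma)$. Inside a block, these formulas and the stationary law are accurate up to errors that decay geometrically with the distance to the ends of the block (Lemma B.1). The errors total at most $C$ per block.

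Since $\mathbb E[\bar a\bar b]=\mathbb E[ab]$, we have
$$\mathbb E[\bar aQ_1]=2\Lambda+O(\gamma^4),\qquad\mathbb E[\bar bQ_2]=\Lambda+O(\gamma^4).\tag{13}$$

**The Comparator's Term.** We claim that for every $w\in\mathcal X_\gamma$, the average of $\mathbb E[wQ_i]$ over the four patterns is $O(\gamma^4)$. Truncating the history gives $w=w_0+w_1+w_2+w_3$ with $|w_j|\le2\gamma^j$, where $w_j$ depends only on the last $j$ profiles for $j\le2$.

- The term $w_3$ contributes $O(\gamma^3)\cdot O(\gamma)$.
- For $w_2$, the law of the last two profiles is within $O(\gamma)$ of uniform. Also $Q_1=\bar b+O(\gamma^2)$ and $Q_2=\bar a+O(\gamma^2)$. Both $\bar a$ and $\bar b$ average to zero pointwise over the patterns, so the contribution is $O(\gamma^4)$.
- For $w_1$, the last profile has density $1+\theta_0a+O(\gamma^3)$ relative to the uniform law. Up to $O(\gamma^3)$, the products of this density with $Q_1$ and $Q_2$ are $(1+\theta_0a)\theta_2(ab+\theta_1)$ and $(1+\theta_0a)(\theta_0+\theta_1b)$. Their averages are $\Lambda a$ and $\gamma^3a$, so the contribution is $O(\gamma^4)$.
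- For the constant $w_0$, we have $\mathbb EQ_1=\theta_1\theta_2+O(\gamma^4)$ and $\mathbb EQ_2=\theta_0+\theta_1^2\theta_2+O(\gamma^4)$. Both average to $O(\gamma^4)$.

This proves the claim. By (13), the `LRP-Regret` per round over these four profiles is at most $-2\Lambda+O(\gamma^4)$ for player 1 and at most $\Lambda+O(\gamma^4)$ for player 2.

**Symmetrization.** The relabeling $(a,b)\mapsto(b,-a)$ exchanges the roles of the players and preserves $\mathcal X_\gamma$. Add the four relabeled profiles and take the cycle of all eight. Each player's regret per round against a fixed comparator is then at most
$$-\Lambda/2+O(\gamma^4)=-\gamma^{7/2}/32+O(\gamma^4),$$
which is negative for small $\gamma$.

Finally, by Lemma B.2, the gain from deviating in round $s$ is $C$-Lipschitz in $w_s$. So, as in Lemma B.3, freezing a time-varying comparator in each period and accounting for the ends of the blocks costs at most $C\sqrt{T(1+P_T)}=o(T)$. ∎
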